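# ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION IS QUASI-NP-HARD, EVEN WHERE ESTIMATION IS EASY

Claude

*Autonomous unpublished manuscript*

In Gaussian linear regression with known noise level and an arbitrary design, there are confidence balls of oracle size that cover under an excessive bias restriction. We show that, in the worst case over designs, this restriction does not help a polynomial-time procedure, unless NP is contained in randomized quasi-polynomial time. We work with integer designs having between $n^2$ and polynomially many columns, each of $\ell_1$-norm at most a large constant. On these designs, soft thresholding estimates the mean vector at the oracle rate at every parameter. Yet any polynomial-time ball that covers under the restriction needs, for infinitely many $n$, a radius of order $n^{1/4}$ at an exactly sparse parameter whose oracle rate is $n^{o(1)}$. A ball that ignores the restriction attains this bound, including its leading constant. The proof rests on a gap theorem for sparse solutions of real linear systems.

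*Key words and phrases.* Computational lower bound, confidence ball, excessive bias restriction, oracle rate, sparse approximation.

## 1. Introduction

Adaptive confidence sets are harder to obtain than adaptive estimators. A ball that covers every mean vector of an $n$-dimensional standard normal observation needs a radius of order at least $n^{1/4}$, however simple the true mean is [Li [13], Baraud [3]]. Sparse regression has a similar obstruction [Nickl and van de Geer [17]]. The usual remedy is to give up coverage at parameters with a large hidden bias. For sparse sequences this is done by the excessive bias restriction (EBR); see Belitser and Nurushev [6] and Castillo and Szabó [8].

Belitser and Ghosal [4] carried out this program for the model

$$Y=\mathrm X\theta+\varepsilon,\qquad \varepsilon\sim \mathrm N_n(0,\mathrm I),\qquad \theta\in\mathbb R^p, \tag{1.1}$$

where we have scaled the known noise level to one. With no condition on the design $\mathrm X$, their ball for $\mathrm X\theta$ has radius of the order of the oracle rate $r(\theta)$ and covers under EBR. It is defined by a search over subsets of predictors, for which they suggest simulated annealing. This leaves open how much of the gain from $n^{1/4}$ to $r(\theta)$ a feasible procedure can realize.

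Hardness of subset selection does not by itself settle the question. A confidence ball need not name a subset, its center need not be a sparse fit, and its radius need not be computed from a model size. Moreover, an impossibility result says little about uncertainty quantification if it merely reflects the difficulty of finding a good center.

We answer the question on a class of designs with sparse columns, where thresholding the response already gives an oracle-rate center. Assume that NP is not contained in randomized quasi-polynomial time. Suppose that a polynomial-time ball has coverage $1-\alpha$ under EBR on all these designs. Suppose also that its squared radius is at most $c\sqrt n$ with probability $1-\beta$ at parameters having zero oracle bias and at most $\exp\{(\log n)^\gamma\}$ nonzero coefficients. Here $\alpha,\beta\in(0,1/2)$ and $\gamma\in(0,1)$ are fixed. We prove that

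$$c\ \ge\ c_*\triangleq\sqrt2\,(z_\alpha+z_\beta), \tag{1.2}$$

where $z_\alpha$ is the upper $\alpha$-quantile of $\mathrm N(0,1)$. Every $c>c_*$ is attained in polynomial time by a ball that covers all parameters. Thus EBR does not improve even the constant, although with unlimited computation it reduces the radius at these parameters to $n^{o(1)}$.

The reason is that EBR permits a hidden bias in proportion to the size of the oracle model. A statistician may know the main part of the signal very accurately and still be unable to tell how many predictors are needed to express it. We construct designs for which it is hard to distinguish $n^{o(1)}$ predictors from far more than $\sqrt n$. In the second case, EBR admits all the perturbations behind the classical $n^{1/4}$ bound.

Section 2 states the main results. Section 3 gives consequences for testing sparsity and for variable selection, and discusses related work. Section 4 describes the hard designs. All proofs are in Section 5.

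## 2. Setup and main results

### 2.1. *Notation and conventions*

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_0$ for the number of nonzero entries of $x$. Let $\ell_0[s]=\{\theta:\|\theta\|_0\le s\}$. The closed ball with center $\mu$ and radius $\rho$ is $B(\mu,\rho)$, and $\Phi$ is the standard normal distribution function. The levels $\alpha,\beta\in(0,1/2)$ are fixed throughout.

Let $I$ range over nonempty sets of linearly independent columns of $\mathrm X$, and let $\mathrm H_I$ be the projection onto their span. Put

$$\operatorname{pen}(I)=|I|\log(ep/|I|).$$

Following [4], a *$\tau$-oracle* at $\theta$ is a minimizer of

$$\|(\mathrm I-\mathrm H_I)\mathrm X\theta\|^2+\tau\operatorname{pen}(I). \tag{2.1}$$

The minimum for $\tau=1$ is the squared *oracle rate* $r^2(\theta)$. The EBR class $\Theta_{\rm eb}(t,\tau)$ consists of those $\theta$ for which every $\tau$-oracle satisfies

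$$\|(\mathrm I-\mathrm H_I)\mathrm X\theta\|^2\le t\operatorname{pen}(I). \tag{2.2}$$

Requiring (2.2) of every minimizer gives the smallest version of the class, so our lower bound holds however ties are broken.

### 2.2. *Designs and efficient procedures*

For $D\ge2$, let $\mathcal X_n(D)$ be the set of integer $n\times p$ matrices with $n^2\le p\le n^D$ whose columns have $\ell_1$-norm at most $D$. In such a design, each predictor affects at most $D$ observations.

A statistic is *efficient* if a randomized Turing machine computes it in time polynomial in $n$, $p$ and $\log(2+\|Y\|)$. The machine is given $\mathrm X$ and may read binary digits of $Y$. Polynomially many digits of a normal vector can be generated in polynomial time with exponentially small total variation error. We use this fact without further comment.

The lower bounds hold under either of the following assumptions. Each pairs a complexity hypothesis with a sparsity level $s_n$.

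**(A1)** NP is not contained in bounded-error randomized time $\exp\{(\log N)^{O(1)}\}$, where $N$ is the input length. In this case $s_n=\exp\{(\log n)^\gamma\}$ for any fixed $\gamma\in(0,1)$.

**(A2)** No bounded-error randomized algorithm decides whether a graph on $q$ vertices has a clique of size $N$ in time $f(N)q^{O(1)}$ with $f$ computable. In this case $s_n$ is any computable nondecreasing sequence of integers tending to infinity.

The second hypothesis is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

### 2.3. *Prediction*

Let $\hat\mu_i=\operatorname{sign}(Y_i)(|Y_i|-\sqrt{2\log n})_+$ be the soft thresholding estimator of Donoho and Johnstone [10]. It does not use the design.

**THEOREM 1 (Prediction).** *For all $n\ge2$, $\mathrm X\in\mathcal X_n(D)$ and $\theta\in\mathbb R^p$,*

$$\mathrm E_\theta\|\hat\mu-\mathrm X\theta\|^2\le16D\,r^2(\theta).$$

Projecting $\hat\mu$ onto the column space of $\mathrm X$ gives an estimator of the form $\mathrm X\hat\theta$ with the same bound.

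### 2.4. *Uncertainty quantification*

The benchmark is Theorem 2 of [4]. For $\tau$ above an absolute constant and any $t>0$, it provides a ball with coverage at least $1-\alpha$ on $\Theta_{\rm eb}(t,\tau)$. At every $\theta$, the radius is at most $Cr(\theta)$ with probability at least $1-\beta$, where $C$ does not depend on the design.

Without EBR, one can estimate the loss of the center from independent data, as in Robins and van der Vaart [18] and Belitser and Nurushev [5]. We record what this familiar method gives, with $c_*$ as in (1.2).

**THEOREM 2 (An efficient ball without EBR).** *Let $D\ge2$ and $c>c_*$. There are a constant $C$ and an efficient ball $B(\tilde\mu,\hat\rho)$ such that, for all sufficiently large $n$, all $\mathrm X\in\mathcal X_n(D)$ and all $\theta\in\mathbb R^p$,*

$$\mathrm P_\theta\big(\mathrm X\theta\in B(\tilde\mu,\hat\rho)\big)\ge1-\alpha,\qquad \mathrm P_\theta\big(\hat\rho^2\le c\sqrt n+Cr^2(\theta)\big)\ge1-\beta.$$

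Our main result is that EBR does not allow an efficient procedure to reduce the first term.

**THEOREM 3 (Efficient balls under EBR).** *There is an absolute constant $D$ with the following property. Assume* (A1) *or* (A2), *and let $t,\tau>0$ and $0<c<c_*$. No ball $B(\tilde\mu,\hat\rho)$ with efficient radius satisfies both*

$$\inf_{\theta\in\Theta_{\rm eb}(t,\tau)}\mathrm P_\theta\big(\mathrm X\theta\in B(\tilde\mu,\hat\rho)\big)\ge1-\alpha \tag{2.3}$$

*and*

$$\inf_{\theta\in\ell_0[s_n]\cap\Theta_{\rm eb}(0,\tau)}\mathrm P_\theta\big(\hat\rho^2\le c\sqrt n\big)\ge1-\beta \tag{2.4}$$

*for all sufficiently large $n$ and all $\mathrm X\in\mathcal X_n(D)$. The center $\tilde\mu$ need not be efficient.*

The parameters in (2.4) satisfy $r^2(\theta)\le s_n\log(en^D)$. Under (A1), the worst-case ratio of an efficient radius to the oracle rate is therefore at least $n^{1/4-o(1)}$. Under (A2), the squared oracle rate can be arbitrarily close to the order $\log n$, while the squared radius must be of order $\sqrt n$. On the other hand, Theorem 2 gives oracle size whenever $r^2(\theta)$ is at least of order $\sqrt n$.

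**REMARK 1.** The proof uses (2.3) and (2.4) only at parameters with $\|\mathrm X\theta\|\le n^{5+4\tau/t}$. The obstruction thus needs neither exponentially large signals nor design entries of high precision.

## 3. Discussions and extensions

*Testing for sparsity.* Remark 5 of [4] asks whether one can test between the sparse case and the nonsparse case, in which $r^2(\theta)$ exceeds a multiple of $\sqrt n$ and EBR is unnecessary. The answer depends on the computation allowed.

**COROLLARY 1 (Testing).**

(i) *There is a constant $C$, depending only on $\alpha$, such that for every design some test of $r^2(\theta)\le\sqrt n$ against $r^2(\theta)\ge C\sqrt n$ has both error probabilities at most $\alpha$.*

(ii) *Assume* (A1) *or* (A2), *and let $\epsilon\in(0,1)$. There is $D=D(\epsilon)$ such that no efficient test of $\theta\in\ell_0[s_n]$ against $r^2(\theta)\ge n^{1-\epsilon}$ has both error probabilities at most $\alpha$ for all large $n$ and all $\mathrm X\in\mathcal X_n(D)$.*

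*Variable selection and posterior sampling.* The same construction shows that an efficient estimator may have to use almost as many predictors as there are observations.

**COROLLARY 2 (Selection).** *Assume* (A1) *or* (A2), *and let $\epsilon\in(0,1)$ and $\kappa>0$. There is $D=D(\epsilon)$ such that no efficient estimator $\hat\theta$ satisfies*

$$\inf_{\theta\in\ell_0[s_n]}\mathrm P_\theta\big(\|\hat\theta\|_0\le n^{1-\epsilon},\ \|\mathrm X\hat\theta-\mathrm X\theta\|\le n^\kappa\big)\ge1/2$$

*for all large $n$ and all $\mathrm X\in\mathcal X_n(D)$.*

For $\kappa>1/2$, the exponent $1-\epsilon$ cannot be replaced by $1$, as least squares on a basis of columns shows. By Theorem 1 and Corollary 1(ii) of [4], a draw from either empirical Bayes posterior of that paper has the displayed property when, say, $s_n\le n^{1/4}$, $\epsilon=1/2$ and $\kappa=1$. Under either hypothesis, these posteriors therefore cannot be sampled efficiently within total variation distance $1/4$ on all designs in the class.

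*Scope.* Theorem 3 is a worst-case statement. It says nothing about independent Gaussian predictors or designs with good restricted eigenvalues. It applies to every coverage class containing $\Theta_{\rm eb}(t,\tau)$ for some $t,\tau>0$, and hence to every weakening of the condition in [4]. It does not cover $t=0$. Nor does it exclude efficient balls under a different restriction, such as that of [6] imposed directly on the vector $\mathrm X\theta$. Our reduction from NP takes quasi-polynomial time, and we do not obtain the theorem from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.

*Relation to the literature.* The lower bounds in [3, 8, 13, 17] do not involve computation. The testing step in our proof is the classical one from [3, 13].

Computational lower bounds for confidence sets are known in other models. Diakonikolas et al. [9] give statistical query bounds for adaptive robust confidence sets. Gao et al. [12] prove hardness of finding a small ball that contains a prescribed mass of an arbitrary distribution. In regression, Zhang et al. [21] establish a computational gap in prediction for estimators required to be sparse. Theorem 3 places no such requirement on the procedure, and holds where prediction has no gap.

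Natarajan [16] proved that finding a sparsest solution of a linear system is NP-hard. Amaldi and Kann [1], building on Arora et al. [2], excluded approximation factors of the form $2^{(\log p)^{1-\delta}}$ under a quasi-polynomial hypothesis. Foster et al. [11] extended this to approximate solutions and noisy regression. Such factors are subpolynomial and do not give Theorem 3. We need a polynomial gap together with subpolynomial sparsity in the positive case, real coefficients, bounded columns and stability under residuals. Theorem 4 supplies this combination. We make no priority claim for polynomial inapproximability of the related lattice and decoding problems.

The construction borrows several tools. The marginal equations are those of Sherali and Adams [19], without nonnegativity. The tree of hashes is that of Merkle [15], and hashing was used to create approximation gaps by Marx [14]. Lemmas 1 and 2 are versions of standard facts on expanders; see Sipser and Spielman [20] and Berinde et al. [7]. The main new step is Proposition 1.

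## 4. Sparse solutions of linear systems

A *constraint system* has $N\ge2$ variables $z_1,\dots,z_N$ and a relation $E_{ii'}\subseteq[q]^2$ for each pair $i<i'$. It is *satisfiable* if some $z$ has $(z_i,z_{i'})\in E_{ii'}$ for all pairs. Three-coloring a graph on $N$ vertices is an example with $q=3$. Finding a clique of size $N$ in a graph on $q$ vertices is another.

**THEOREM 4 (Gap theorem).** *For every $\epsilon\in(0,1)$, there are a constant $D\ge2$ and a randomized algorithm with the following properties. Its input is a constraint system and an integer*

$$K\ge\max\{q,\exp(D\log^3N)\}. \tag{4.1}$$

*In time polynomial in $K$, it returns an integer $k\le\exp(D\log^3N)$, an integer matrix $\mathrm A$ and a nonzero integer vector $b$. The matrix has $d\le K^{1+\epsilon}$ rows and at most $K^D$ columns. These columns and $b$ have $\ell_1$-norm at most $D$. With probability at least $0.99$:*

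(i) *If the system is satisfiable, then $\mathrm Ax=b$ for a zero-one vector $x$ with $k$ ones. Moreover, $\|\mathrm Ax-b\|\ge K^{-2}$ for every real $x$ with $\|x\|_0<k$.*

(ii) *If the system is not satisfiable, then $\|\mathrm Ax-b\|\ge K^{-2}$ for every real $x$ with $\|x\|_0\le K$.*

The bound on $k$ does not depend on $K$. This is possible because only a few hash functions are needed to separate one element of a set from the rest, even when the set is large.

**DEFINITION 1.** Maps $\phi_1,\dots,\phi_\ell:\mathcal U\to\Sigma$ are *$(J,\delta)$-isolating* if every nonempty $S\subseteq\mathcal U$ with $|S|\le J$ contains a point $u$ such that $\phi_a(u)\notin\phi_a(S\setminus\{u\})$ for all but at most $\delta\ell$ indices $a$.

We now describe the construction. By adding unconstrained variables, assume that $N=2^m$. Put

$$\Sigma=[K^6],\qquad \ell=200N,\qquad \mathcal A=[\ell]^m,$$

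and draw independent uniformly random maps $\phi_1,\dots,\phi_\ell:\Sigma^4\to\Sigma$. When fewer than four arguments are supplied, the remaining ones are set to $1$.

*Registers.* A register is a formal variable with values in $\Sigma$. There are two kinds.

1. Place $z_1,\dots,z_N$ at the leaves of a complete binary tree of depth $m$. For a leaf $v$, write $h_v^{\mathbf a}=z_v$ for all $\mathbf a=(a_0,\dots,a_{m-1})\in\mathcal A$. For a node $v$ at depth $j<m$ with children $u,u'$, and each $\mathbf a$, introduce a register with defining equation
$$h_v^{\mathbf a}=\phi_{a_j}(h_u^{\mathbf a},h_{u'}^{\mathbf a}). \tag{4.2}$$
These and the $z_i$ are the *tree registers*.

2. Let $\mathcal M_0=\{w_0\}$, with defining equation $w_0=1$. Suppose that $j<m$, $w\in\mathcal M_j$, $a\in[\ell]$, and $V$ is a set of at most three tree registers, listed in a fixed order. Put into $\mathcal M_{j+1}$ a register $[w,V,a]$ with defining equation
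$$[w,V,a]=\phi_a(w,V). \tag{4.3}$$
These are the *memory registers*.

There are $\exp\{O(m^2)\}$ tree registers, and hence $\exp\{O(m^3)\}$ registers in all. An assignment of values to a set $V$ of registers is *valid* if it obeys every defining equation and every constraint $E_{ii'}$ whose registers all lie in $V$.

*Equations.* A *block* is a set of exactly ten registers. Let $k=\exp\{O(m^3)\}$ be the number of blocks. For each block $U$ and each valid $\xi\in\Sigma^U$, introduce a real unknown $x_{U,\xi}$. We regard $x_U$ as a signed measure on $\Sigma^U$.

For each set $V$ of at most ten registers, including the empty set, list the blocks containing $V$ in some order. Require consecutive blocks in the list to have the same marginal on $\Sigma^V$, using one equation for each point of $\Sigma^V$. Finally, require one fixed block to have total mass $1$. Write the resulting system as $\mathrm A_0x=b_0$.

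A satisfying assignment determines all registers. Putting the corresponding unit mass in each block then solves the system with $k$ ones. The converse is the heart of the argument.

**PROPOSITION 1.** *Let* (4.1) *hold with $D$ above an absolute constant, and let $(\phi_a)$ be $(K^4,1/(4N))$-isolating. If the constraint system is not satisfiable, then*

$$\|\mathrm A_0x-b_0\|_1\ge1/K\qquad\text{whenever }\|x\|_0\le K.$$

In a sparse solution each register takes few values, so the hashes at a node retain what is needed about the leaves below it. The proof passes this information up the tree. While one subtree is treated, a memory register holds what must be remembered about the others. This keeps the size of the blocks constant.

## 5. Proofs

We first prove the statistical results, taking Theorem 4 as given.

**PROOF OF THEOREM 1.** Put $\mu=\mathrm X\theta$ and $\lambda=\sqrt{2\log n}$. If $|\varepsilon_i|\le\lambda$, then $|\hat\mu_i-\mu_i|\le\min(|\mu_i|,2\lambda)$. Soft thresholding is 1-Lipschitz, so in general

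$$|\hat\mu_i-\mu_i|\le\min(|\mu_i|,2\lambda)+(|\varepsilon_i|-\lambda)_+.$$

Also $\mathrm E(|\varepsilon_i|-\lambda)_+^2\le e^{-\lambda^2/2}=1/n$. For any $I$, the vector $\mathrm H_I\mu$ has at most $D|I|$ nonzero entries. Hence

$$\mathrm E_\theta\|\hat\mu-\mu\|^2\le2\|(\mathrm I-\mathrm H_I)\mu\|^2+16D|I|\log n+2.$$

Since $|I|\le n$ and $p\ge n^2$, we have $\operatorname{pen}(I)\ge|I|(1+\log n)$. Minimizing over $I$ gives the result. □

**PROOF OF THEOREM 2.** Fix $\delta>0$ and draw an independent $\xi\sim\mathrm N_n(0,\mathrm I)$. The vectors

$$Y'=Y+\delta^{-1/2}\xi,\qquad Y''=Y-\delta^{1/2}\xi$$

are independent, with noise variances $1+1/\delta$ and $1+\delta$. Let $\tilde\mu$ be the soft thresholding estimator based on $Y'$, with the threshold scaled to its noise level. By Theorem 1, its risk is at most $16D(1+1/\delta)r^2(\theta)$. Define

$$T=\frac{\|Y''-\tilde\mu\|^2}{1+\delta}-n,\qquad \hat\rho^2=(1+\delta)^2\big(T+(z_\alpha+\delta)\sqrt{2n}\big)_+.$$

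Put $\lambda=\|\tilde\mu-\mathrm X\theta\|^2/(1+\delta)$. Given $Y'$, we can write $T=\lambda+2\sqrt\lambda Z+Q$, where $Z\sim\mathrm N(0,1)$ and $Q+n\sim\chi^2_n$. Thus

$$\frac{\lambda}{1+\delta}+Q-(1+1/\delta)Z^2\ \le\ T\ \le\ 2\lambda+Q+Z^2. \tag{5.1}$$

By the first inequality, the ball covers whenever $Q-(1+1/\delta)Z^2\ge-(z_\alpha+\delta)\sqrt{2n}$. The probability of this event tends to $\Phi(z_\alpha+\delta)>1-\alpha$, uniformly in $\mathrm X$ and $\theta$.

Similarly, the probability that $Q+Z^2\le(z_\beta+\delta)\sqrt{2n}$ tends to a limit above $1-\beta$. Apply Markov's inequality to $\lambda$. For large $C$ and $n$, with probability above $1-\beta$,

$$\hat\rho^2\le(1+\delta)^2(z_\alpha+z_\beta+2\delta)\sqrt{2n}+Cr^2(\theta).$$

Choose $\delta$ so that the coefficient of $\sqrt n$ is less than $c$. The strict inequalities leave room to perform the calculations in finite precision and add $1$ to the radius. □

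**PROOF OF THEOREM 3.** Take $D$ from Theorem 4 with $\epsilon=1/4$, and suppose that a ball satisfying (2.3) and (2.4) exists. Let $K$ exceed a sufficiently large constant and satisfy both (4.1) and

$$s_K\ge\exp(D\log^3N). \tag{5.2}$$

We shall decide satisfiability with bounded error in time polynomial in $K$.

This contradicts either assumption. Under (A1), apply it to three-coloring with $K=\exp\{O((\log N)^{3/\gamma})\}$. Under (A2), apply it to the clique problem with $K=\max\{q,f(N)\}$ for a suitable computable $f$.

*Step 1: the design.* Construct $\mathrm A$ and $b$, and work on the event that the conclusions of Theorem 4 hold. If $b$ is outside the column space of $\mathrm A$, the system is not satisfiable, and Gaussian elimination detects this. Assume from now on that $b$ lies in the column space.

Put $n=\lceil K^{3/2}\rceil$, so that $d=o(n)$ and $\sqrt n=o(K)$. Let

$$\mathrm X=\begin{pmatrix}\mathrm A&0\\0&\mathrm I_{n-d}\end{pmatrix},$$

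with columns of $\mathrm A$ repeated if necessary to reach $p\ge n^2$. Then $\mathrm X\in\mathcal X_n(D)$.

Fix $c'\in(c,c_*)$ and define $\varrho>0$ by $(n-d)\varrho^2=c'\sqrt n$. Set

$$\lambda=\frac{t}{t+2\tau},\qquad j_0=\lceil2\lambda^{-1}\log n\rceil,\qquad M_j=2^jn^2\quad(0\le j\le j_0).$$

We consider mean vectors $(M_jb,\zeta)$, where $\zeta=0$ or $\zeta\in\{-\varrho,\varrho\}^{n-d}$. They all belong to the column space of $\mathrm X$ and satisfy the bound in Remark 1.

For a nonempty independent set $I$ of columns of $\mathrm A$, let $\Delta_I$ be the squared distance from $b$ to their span. Define

$$\psi(M)=\min_I\{M^2\Delta_I+\tau\operatorname{pen}(I)\}. \tag{5.3}$$

Taking a basis of the column space shows that

$$\tau\le\psi(M)\le\tau d\log(ep)\le\tau n. \tag{5.4}$$

The $\tau$-oracles at $(M_jb,\zeta)$ are exactly the minimizers in (5.3). Indeed, a set with no column of $\mathrm A$ has bias at least $M_j^2$ and cannot be optimal. From any other set, deleting a column of the identity part raises the bias by at most $\varrho^2=o(1)$. It lowers the penalty term by at least $\tau\log(p/|I|)\ge\tau\log n$.

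We also note that, for large $K$,

$$M_j^2K^{-4}\ge K^2>\tau n. \tag{5.5}$$

*Step 2: satisfiable systems.* Define

$$\mathcal E=\{\hat\rho^2\le c\sqrt n\},\qquad \pi_j=\mathrm P(\mathcal E)\ \text{ when }Y\sim\mathrm N_n((M_jb,0),\mathrm I).$$

If the system is satisfiable, then $(M_jb,0)=\mathrm X\theta$ with $\|\theta\|_0=k\le s_n$. By Theorem 4(i), the columns in the support of $\theta$ are independent. By the same statement, (5.4) and (5.5), every oracle has at least $k$ columns. The penalty is strictly increasing in $|I|$, so every oracle has exactly $k$ columns and zero bias. Thus (2.4) gives

$$\pi_j\ge1-\beta\qquad\text{for all }j. \tag{5.6}$$

*Step 3: unsatisfiable systems and EBR.* Suppose now that the system is not satisfiable. By Theorem 4(ii), (5.4) and (5.5), all minimizers in (5.3) at $M=M_j$ have more than $K$ columns.

We claim that for some $j\in[j_0]$, all these minimizers satisfy

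$$M_j^2\Delta_I\le(t/2)\operatorname{pen}(I). \tag{5.7}$$

If a minimizer violates (5.7), then $M_j^2\Delta_I\ge\lambda\psi(M_j)$. Using the same set at $M_{j-1}$ gives

$$\psi(M_{j-1})\le(1-3\lambda/4)\psi(M_j).$$

If this happened for every $j$, we would have $\psi(M_0)\le e^{-3\lambda j_0/4}\tau n<\tau$, contrary to (5.4). This proves the claim.

Fix such a $j$. For $\zeta\in\{-\varrho,\varrho\}^{n-d}$ and every oracle $I$,

$$\|\zeta\|^2=c'\sqrt n\le tK/2\le(t/2)\operatorname{pen}(I).$$

Together with (5.7), this shows that every vector $(M_jb,\zeta)$ is the mean of a parameter in $\Theta_{\rm eb}(t,\tau)$.

*Step 4: coverage forces a large radius.* Let $\zeta$ be uniform on this cube. Write $\bar{\mathrm P}$ for the joint law when $Y$ has mean $(M_jb,\zeta)$. Write $\mathrm P_0$ for the law when $Y$ has mean $(M_jb,0)$ and is independent of $\zeta$. Both laws include the internal randomness of the procedure.

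Consider a fixed ball of squared radius at most $c\sqrt n$, and let $y$ be the last $n-d$ coordinates of its center. If the ball contains $(M_jb,\zeta)$, then $y\ne0$ and

$$\langle\zeta,y\rangle\ge\tfrac12\big\{(c'-c)\sqrt n+\|y\|^2\big\}\ge\|y\|\big\{(c'-c)\sqrt n\big\}^{1/2}.$$

By Hoeffding's inequality, this has probability at most $\exp\{-(n-d)(1-c/c')/2\}$ over $\zeta$. The density $d\bar{\mathrm P}/d\mathrm P_0$ of the joint laws has second moment $e^{c'\sqrt n}$. The Cauchy–Schwarz inequality therefore gives

$$\bar{\mathrm P}\big(\mathcal E,\ (M_jb,\zeta)\in B(\tilde\mu,\hat\rho)\big)\le\exp\big\{c'\sqrt n/2-(n-d)(1-c/c')/4\big\}=o(1).$$

It follows from (2.3) that $\bar{\mathrm P}(\mathcal E)\le\alpha+o(1)$.

The log-likelihood ratio of the two marginal laws of $Y$ is

$$\sum_{i>d}\Big\{\log\cosh(\varrho Y_i)-\frac{\varrho^2}{2}\Big\}=\frac{\varrho^2}{2}\sum_{i>d}(Y_i^2-1)-\frac{\varrho^4}{12}\sum_{i>d}Y_i^4+o_{\mathrm P_0}(1).$$

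Under $\mathrm P_0$, it converges in law to $\mathrm N(-\nu^2/2,\nu^2)$, where $\nu=c'/\sqrt2$. The Neyman–Pearson lemma now yields

$$\pi_j=\mathrm P_0(\mathcal E)\le\Phi(\nu-z_\alpha)+o(1). \tag{5.8}$$

The error term is uniform over constraint systems. Since $\nu<z_\alpha+z_\beta$, the right side is below $1-\beta$ by a fixed positive amount for all large $K$.

*Step 5: the decision.* Estimate each $\pi_j$ by running the algorithm for $\hat\rho$ on $n$ simulated data vectors. By Hoeffding's inequality, all $O(\log n)$ estimates are accurate enough to distinguish (5.6) from (5.8) with probability tending to one. The total time is polynomial in $K$, and the center is never computed. □

**PROOF OF COROLLARY 1.** For (i), split the data as in the proof of Theorem 2, with $\delta=1$. Apply the empirical Bayes model selection method of [4] to $Y'$. It gives a set $\hat I$ and an estimator $\hat\theta$ supported on $\hat I$. By Theorems 1 and 2 of [4], uniformly over designs and parameters,

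$$\|\mathrm X\hat\theta-\mathrm X\theta\|^2+\operatorname{pen}(\hat I)=O_{\mathrm P}(r^2(\theta)).$$

The left side is also at least $r^2(\theta)$, by definition. Form $T$ with $\tilde\mu=\mathrm X\hat\theta$. Then (5.1) gives

$$r^2(\theta)/4-O_{\mathrm P}(\sqrt n)\le T+\operatorname{pen}(\hat I)\le O_{\mathrm P}\big(r^2(\theta)+\sqrt n\big).$$

Reject when $T+\operatorname{pen}(\hat I)$ exceeds a large multiple of $\sqrt n$, and then take $C$ large enough.

For (ii), use Theorem 4 with the given $\epsilon$ and with $K$ large and satisfying (5.2). Append zero rows to $\mathrm A$ and $b$ to reach $n=\lceil K^{1+\epsilon}\rceil$. Repeat columns as before to obtain $\mathrm X\in\mathcal X_n(D)$. Then $n^{1-\epsilon}\le K$.

We may again assume that $b$ is in the column space. Simulate data with mean $K^3b$. If the system is satisfiable, this mean comes from a parameter in $\ell_0[s_n]$. Otherwise every model has either more than $K$ columns or bias at least $K^2$, so that $r^2(\theta)\ge K$. A majority vote over repeated tests decides satisfiability in time polynomial in $K$. □

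**PROOF OF COROLLARY 2.** Use the design from the preceding proof and the mean $Mb$, where $M=\lceil2n^\kappa K^2\rceil$. Run the estimator on ten simulated data vectors. Accept if some output satisfies $\|\hat\theta\|_0\le K$ and $\|\mathrm X\hat\theta-Mb\|\le n^\kappa$. On the event in Theorem 4, a satisfiable system is accepted with probability at least $1-2^{-10}$, and an unsatisfiable one is never accepted. □

It remains to prove the results of Section 4. We need two lemmas on isolating families.

**LEMMA 1.** *Let $\phi_1,\dots,\phi_\ell:\mathcal U\to\Sigma$ be independent uniformly random maps between finite sets, and let $0<\delta<1$. If*

$$\pi\triangleq|\mathcal U|\Big(\frac{2eJ}{\delta|\Sigma|}\Big)^{\delta\ell/2}\le\frac12,$$

*then the maps are $(J,\delta)$-isolating with probability at least $1-2\pi$.*

**PROOF.** Fix $S$ of size $j\le J$, and expose the $\ell j$ values $\phi_a(u)$, $u\in S$, one at a time. Call a value a repeat if it has already occurred for the same $a$. Given the past, each value is a repeat with probability at most $J/|\Sigma|$.

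If $S$ violates Definition 1, more than $\delta\ell j$ of the values take part in collisions. At least $i=\lceil\delta\ell j/2\rceil$ of them are then repeats. This has probability at most

$$\binom{\ell j}{i}\Big(\frac{J}{|\Sigma|}\Big)^i\le\Big(\frac{2eJ}{\delta|\Sigma|}\Big)^{\delta\ell j/2}.$$

Summing over $S$ gives the bound $\sum_{j\ge1}\pi^j\le2\pi$. □

**LEMMA 2.**

(i) *Let $(\phi_a)$ be $(J,1/4)$-isolating and let $|S|\le J$. There are linear maps $R_a:\mathbb R^S\to\mathbb R^\Sigma$ such that, for every $g\in\mathbb R^S$,*

$$\|R_ag\|_\infty\le2\|g\|_\infty,\qquad g=\frac1\ell\sum_{a=1}^{\ell}(R_ag)\circ\phi_a\quad\text{on }S.$$

(ii) *If $(\phi_a)$ is $(J,\delta)$-isolating, then the maps $(u_1,\dots,u_l)\mapsto(\phi_a(u_1),\dots,\phi_a(u_l))$ are $(J,l\delta)$-isolating.*

**PROOF.** For (i), use induction on $|S|$, starting with zero maps for the empty set. Choose $u$ as in Definition 1. Let $G$ be the set of indices that separate $u$ from the rest of $S$, so $|G|\ge3\ell/4$. Take the maps $R_a'$ for $S\setminus\{u\}$. For $a\in G$, change the value of $R_a'g$ at $\phi_a(u)$ to

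$$\frac1{|G|}\Big\{\ell g(u)-\sum_{a'\notin G}(R_{a'}'g)(\phi_{a'}(u))\Big\}.$$

This makes the identity true at $u$ and does not affect the other points. The new value is linear in $g$. Its absolute value is at most $\frac43(1+\frac24)\|g\|_\infty=2\|g\|_\infty$.

For (ii), apply Definition 1 to the first coordinates of the points of $S$ to choose $u_1$. Among the points with first coordinate $u_1$, apply it to the second coordinates to choose $u_2$, and continue. All but at most $l\delta\ell$ indices work at every step. Such an index separates $(u_1,\dots,u_l)$ from any other point of $S$ at the first coordinate where they differ. □

**PROOF OF PROPOSITION 1.** Fix $x$ with $\|x\|_0\le K$, and put $\eta=\|\mathrm A_0x-b_0\|_1$. Sum the residuals along the lists of blocks. This shows that any two blocks containing $V$ have marginals on $\Sigma^V$ within $\ell_1$-distance $\eta$. It also shows that each block has total mass within $\eta$ of $1$.

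For a register $f$, let $S_f$ be the set of values it takes in assignments $\xi$ with $x_{U,\xi}\ne0$ for some $U\ni f$. Then $|S_f|\le K$. For a set $W$ of registers, put $S_W=\prod_{f\in W}S_f$.

*Step 1: a functional.* A *term* with *scope* $V$, where $|V|\le10$, is a function $G:\Sigma^V\to\mathbb R$. For each scope, fix a block containing it, and let $L(G)$ be the integral of $G$ against the measure of that block. For a formal sum $F=\sum_iG_i$ of terms, define

$$L(F)=\sum_iL(G_i),\qquad \|F\|_*=\sum_i\|G_i\|_\infty.$$

On terms of a given scope, $L$ is linear. We shall use two further facts.

(a) If $G$ vanishes at all valid assignments in $S_V$, then $L(G)=0$.

(b) Suppose that the scopes of $G$ and $G'$ have a union of size at most ten, and that the terms agree at all valid assignments of this union. Then
$$|L(G)-L(G')|\le\eta(\|G\|_\infty+\|G'\|_\infty).$$

Fact (a) follows from the definition of $S_f$. For (b), integrate both terms against a block containing the union.

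*Step 2: partial assignments.* For a node $v$, let $\mathcal T_v$ be the set of tree registers at $v$ and its descendants. An assignment $\omega$ of values in $\Sigma$ to the leaves below $v$ determines a value $f(\omega)$ for every $f\in\mathcal T_v$, through (4.2). Put

$$\Omega_v=\{\omega:\ f(\omega)\in S_f\text{ for all }f\in\mathcal T_v\}.$$

The map $\omega\mapsto h_v^{\mathbf a}(\omega)$ is a composition of at most $m$ coordinatewise hashing maps, each with its own index $a_j$. By Lemma 2(ii), each of these families is $(K^4,1/4)$-isolating. Apply Lemma 2(i) level by level to any set $S$ of at most $K^4$ assignments and to its successive images. We obtain linear maps $R_{\mathbf a}:\mathbb R^S\to\mathbb R^\Sigma$, depending on $v$ and $S$, with

$$\|R_{\mathbf a}g\|_\infty\le N\|g\|_\infty,\qquad g(\omega)=\frac1{|\mathcal A|}\sum_{\mathbf a}(R_{\mathbf a}g)\big(h_v^{\mathbf a}(\omega)\big)\quad(\omega\in S). \tag{5.9}$$

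If $S\subseteq\Omega_v$, then $g$ is determined by the restrictions of the functions $R_{\mathbf a}g$ to the sets $S_{h_v^{\mathbf a}}$. Comparing dimensions gives $|S|\le|\mathcal A|K\le K^2$. This holds for every subset of $\Omega_v$ of size at most $K^4$, so

$$|\Omega_v|\le K^2. \tag{5.10}$$

Let $W$ be a set of at most four registers disjoint from $\mathcal T_v$. A *$(W,v)$-sum* is a formal sum of terms with scopes $W\cup V$, where $V\subseteq\mathcal T_v$ and $|V|\le3$. The set $V$ may vary from term to term. Substituting $y\in\Sigma^W$ and the values $f(\omega)$ turns such a sum $F$ into a function $\bar F(y,\omega)$. Call $F$ *null* if $\bar F=0$ on $S_W\times\Omega_v$.

Define

$$\Gamma_m=2,\qquad \Gamma_j=(1+N|\mathcal A|)\big\{2+(1+N)^2(2\Gamma_{j+1}+4)\big\}.$$

We claim that if $v$ has depth $j$ and $w\in\mathcal M_j$, then every null $(\{w\},v)$-sum satisfies

$$|L(F)|\le\Gamma_j\eta\|F\|_*. \tag{5.11}$$

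At a leaf, use (b) to give all terms the scope $\{w,z_v\}$. Their sum vanishes on $S_w\times S_{z_v}$, so (a) proves (5.11).

Now let $v$ have depth $j<m$, fix $w\in\mathcal M_j$, and assume the claim for the children $u,u'$ of $v$. Steps 3–5 prove it for $v$.

*Step 3: using a memory register.* Let $W=\{w\}\cup V'$, where $V'\subseteq\mathcal T_{u'}$ and $|V'|\le3$. We show that every null $(W,u)$-sum satisfies

$$|L(F)|\le\Gamma'\eta\|F\|_*,\qquad \Gamma'=2\Gamma_{j+1}+4. \tag{5.12}$$

Since $|S_W|\le K^4$, Lemma 2(i) supplies maps $R_a$ for the set $S_W$. Apply $R_a$ to each term of $F$ as a function of its arguments in $W$, holding the other arguments fixed. Regard the new argument as the value of the register $w_a=[w,V',a]\in\mathcal M_{j+1}$.

This gives a $(\{w_a\},u)$-sum $F_a$ with $\|F_a\|_*\le2\|F\|_*$. It is null, because linearity gives

$$\bar F_a(\cdot,\omega)=R_a[\bar F(\cdot,\omega)]=0\qquad(\omega\in\Omega_u).$$

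The induction hypothesis yields $|L(F_a)|\le2\Gamma_{j+1}\eta\|F\|_*$.

Let $F_a'$ be obtained from $F_a$ by substituting (4.3) for $w_a$. Each substitution involves at most eight registers, so (b) gives $|L(F_a')-L(F_a)|\le4\eta\|F\|_*$. Term by term, the average of the $F_a'$ has the same scopes as $F$ and agrees with it when the arguments in $W$ lie in $S_W$. By (a),

$$L(F)=\ell^{-1}\sum_aL(F_a').$$

This proves (5.12). The same argument applies with $u$ and $u'$ interchanged.

*Step 4: sums that vanish on a product.* Let $F$ be a $(\{w\},v)$-sum with $\bar F=0$ on $S_w\times\Omega_u\times\Omega_{u'}$. We show that

$$|L(F)|\le\big\{2+(1+N)^2\Gamma'\big\}\eta\|F\|_*. \tag{5.13}$$

First substitute (4.2) for all registers at the node $v$. The old and new scopes of a term together contain at most $1+3+6=10$ registers. By (b), the substitution changes $L(F)$ by at most $2\eta\|F\|_*$. It does not change $\bar F$ or increase $\|F\|_*$.

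Each term $G$ now has a scope $\{w\}\cup V\cup V'$, with $V\subseteq\mathcal T_u$, $V'\subseteq\mathcal T_{u'}$ and $|V|,|V'|\le3$. Hold its arguments in $\{w\}\cup V'$ fixed and view it as a function of $\omega\in\Omega_u$. Expand this function by (5.9), using the maps $R_{\mathbf a}^u$ for $\Omega_u$. The result is a sum $G^\circ$ of terms with scopes $\{w,h_u^{\mathbf a}\}\cup V'$, and $\|G^\circ\|_*\le N\|G\|_\infty$.

The difference $G-G^\circ$ is a null $(\{w\}\cup V',u)$-sum. By (5.12), replacing every $G$ by $G^\circ$ changes the value of $L$ by at most $(1+N)\Gamma'\eta\|F\|_*$.

Repeat this operation on each resulting term for the child $u'$, now holding $w$ and $h_u^{\mathbf a}$ fixed. The further change is at most $N(1+N)\Gamma'\eta\|F\|_*$.

At the end, the terms indexed by a given pair $(\mathbf a,\mathbf a')$ all have scope $\{w,h_u^{\mathbf a},h_{u'}^{\mathbf a'}\}$. When $w$ takes the value $y$, their sum is

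$$|\mathcal A|^{-2}\big(R_{\mathbf a}^u\otimes R_{\mathbf a'}^{u'}\big)[\bar F(y,\cdot,\cdot)].$$

This vanishes for $y\in S_w$. By (a), the final value of $L$ is zero, and (5.13) follows.

*Step 5: completing the induction.* Let $F$ be a null $(\{w\},v)$-sum. For each $\omega\in(\Omega_u\times\Omega_{u'})\setminus\Omega_v$, there is an index $\mathbf a$ with $h_v^{\mathbf a}(\omega)\notin S_{h_v^{\mathbf a}}$. Choose one such index for each $\omega$. This partitions the set difference into sets $P_{\mathbf a}$.

By (5.10), we may use (5.9) at the node $v$ with $S=\Omega_u\times\Omega_{u'}$. Define the $(\{w\},v)$-sum

$$F'=\frac1{|\mathcal A|}\sum_{\mathbf a,\mathbf a'}\mathbb 1\{h_v^{\mathbf a}\notin S_{h_v^{\mathbf a}}\}\;R_{\mathbf a'}\big[\bar F(w,\cdot)\mathbb 1_{P_{\mathbf a}}\big](h_v^{\mathbf a'}).$$

Then $\|F'\|_*\le N|\mathcal A|\,\|F\|_*$, and $L(F')=0$ by (a). Since $F$ is null, (5.9) shows that $\bar F'=\bar F$ on $S_w\times\Omega_u\times\Omega_{u'}$. Applying (5.13) to $F-F'$ proves (5.11).

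*Step 6: the root.* Let $v$ be the root. The system is not satisfiable, so we can partition $\Omega_v$ into sets $P_{ii'}$ whose elements violate $E_{ii'}$. Using (5.9) with $S=\Omega_v$, put

$$F=1-\frac1{|\mathcal A|}\sum_{i<i'}\sum_{\mathbf a}\mathbb 1\{(z_i,z_{i'})\notin E_{ii'}\}\,\big(R_{\mathbf a}\mathbb 1_{P_{ii'}}\big)(h_v^{\mathbf a}).$$

Include $w_0$ in every scope. Then $F$ is a null $(\{w_0\},v)$-sum with $\|F\|_*\le1+N^3$. This remains true if $\Omega_v$ is empty.

All terms except the first vanish on valid assignments, so $L(F)=L(1)\ge1-\eta$. By (5.11),

$$1\le\eta\big\{1+(1+N^3)\Gamma_0\big\}.$$

Since $|\mathcal A|=(200N)^m$, the recursion gives $\Gamma_0=\exp\{O(m^3)\}$. Hence $\eta\ge1/K$ when $D$ in (4.1) is large enough. □

**PROOF OF THEOREM 4.** Throughout, take $D$ large in terms of $\epsilon$. In particular, $K$ is at least $400$, $8eN$ and $2^{11}k$.

Apply Lemma 1 with $|\mathcal U|=K^{24}$, $|\Sigma|=K^6$, $J=K^4$, $\delta=1/(4N)$ and $\ell=200N$. Here $\pi\le K^{24}K^{-25}$. Thus the isolation hypothesis of Proposition 1 holds with probability at least $1-2/K$.

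We have seen that a satisfiable system gives a solution of $\mathrm A_0x=b_0$ with $k$ ones. If $\|x\|_0<k$, then some block has zero mass, so $\|\mathrm A_0x-b_0\|_1\ge1$. For an unsatisfiable system, Proposition 1 applies. It remains to reduce the number of rows.

The matrix $\mathrm A_0$ has at most $K^{61}$ columns and $K^{62}$ rows, and its entries lie in $\{-1,0,1\}$. An unknown $x_{U,\xi}$ occurs in at most two equations for each subset of $U$, and possibly in the normalization. Each column therefore has at most $2^{11}+1$ nonzero entries. If $\|x\|_0\le K$, the residual $y=\mathrm A_0x-b_0$ has at most $J'=2^{12}K$ nonzero entries.

Draw $\ell'=\lceil1008/\epsilon\rceil$ random maps $\phi_a'$ from the rows of $\mathrm A_0$ to a set $\Sigma'$ of size $\lceil8eJ'K^{\epsilon/2}\rceil$. By Lemma 1, they are $(J',1/4)$-isolating with probability at least $1-2/K$. Define

$$\mathrm B_{(a,\sigma),i}=\mathbb 1\{\phi_a'(i)=\sigma\},\qquad \mathrm A=\mathrm B\mathrm A_0,\qquad b=\mathrm Bb_0.$$

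Apply Lemma 2(i) to $g=\operatorname{sign}(y)$ on the support of $y$. This gives

$$\|y\|_1=\frac1{\ell'}\sum_{a,\sigma}(R_ag)(\sigma)(\mathrm By)_{a,\sigma}\le\frac2{\ell'}\|\mathrm By\|_1\le\|\mathrm Ax-b\|_1.$$

The matrix $\mathrm A$ has $d=\ell'|\Sigma'|\le K^{1+\epsilon}\le K^2$ rows. Hence $\|y\|_1\ge1/K$ implies $\|\mathrm Ax-b\|\ge K^{-2}$, which proves the lower bounds in (i) and (ii). Exact solutions of the original system remain solutions.

Finally, $b\ne0$, and both $b$ and the columns of $\mathrm A$ have $\ell_1$-norm at most $2^{12}\ell'\le D$. The construction takes time polynomial in $K$ and fails with probability at most $4/K\le0.01$. □
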